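# Single-parameter scaling of typical eigenfunctions in Wishart and Gaussian Brownian ensembles with arbitrary initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenfunctions of Wishart and Gaussian Brownian ensembles in the eigenbasis of the initial state. The initial spectrum, the matrix dimensions and the perturbation strength are arbitrary. In this basis the perturbation has independent centred entries, with comparable variances and bounded fourth moments. We prove that, for every $q>1/2$, all but a small fraction of the eigenfunctions satisfy $I_q\asymp\ell^{1-q}$, where the single length $\ell$ is determined by the eigenvalues. The constants depend neither on the size nor on the initial condition. For Gaussian entries $\ell\asymp1+\Lambda$, with $\Lambda$ the transition parameter of the ensemble. For equal variances, the distribution of $\ell$ follows, up to constants, from the initial spectrum. Thus no initial condition makes typical eigenfunctions multifractal at orders $q>1/2$. The threshold $1/2$ is sharp, and we determine all the typical multifractal spectra that occur.

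## I. INTRODUCTION

The spread of an eigenfunction over a basis is measured by the moments $I_q$ of its intensities, the inverse participation ratios. Writing $I_q=N^{-(q-1)D_q}$ in a space of dimension $N$, one calls the eigenfunction multifractal if $D_q$ varies with $q$. Multifractality is the signature of an Anderson transition [1], and simple random matrix models that display it have long been sought.

Brownian ensembles [2, 3], obtained by adding Gaussian noise to an initial matrix, are natural candidates. Shukla [4] derived diffusion equations for their eigenfunction measures from an arbitrary initial condition, treating the Gaussian ($\nu=0$) and Wishart ($\nu=1$) cases together. Those equations form a hierarchy, which is closed in [4] by an approximation. They suggest that the eigenfunctions at energy $e$ are governed by one parameter, $\Lambda\propto t\,e^\nu/\Delta^2$, where $t$ is the variance of the noise and $\Delta$ the level spacing. Brownian ensembles have also been proposed as models of the Anderson transition [5], and their critical points have been associated with multifractal eigenfunctions [6]. This raises two questions. Does one parameter really govern the eigenfunctions for every initial condition? Can some initial condition make them multifractal?

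For independent initial levels with a smooth density, the Gaussian case is the Rosenzweig–Porter model. It was predicted in [7] to have one fractal dimension for all $q>1/2$, and its non-ergodic phase was established in [8]. Benigni [9] proved that its eigenfunction components are Gaussian, using the moment flow of [10]. He assumed that the initial level density is locally bounded above and below, and that the noise exceeds its critical strength by a power of $N$. Recent work on models of this type includes [11, 12].

Irregular initial spectra are the remaining hope for multifractality in such models. Cantor-like spectra were studied non-rigorously in [13, 14]. Kutlin and Khaymovich [15] argued that fat-tailed hopping cannot produce multifractality, and singled out the distribution of the initial levels as the only feature that can.

We answer both questions for typical eigenfunctions, with no hypothesis on the initial spectrum, for noise with comparable variances and bounded fourth moments. One length controls all the moments $q>1/2$, up to factors independent of $N$. The same statement covers the localized, critical, non-ergodic and stationary regimes. To our knowledge, no such law was known in either the Gaussian or the Wishart case.

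The proof uses neither the diffusion equations nor a local law. Its main step is a reverse Hölder inequality for the spectral measure of one basis state. When this is summed over the basis, the eigenfunctions drop out, leaving a sum that can be bounded for any $N$ points on a line. That bound is of the Whitney–Marcinkiewicz type [16], applied to a domain like the one in Biane's analysis of free convolution [17]. For large components we use the interlacing argument of Erdős, Schlein and Yau [18], with a projection estimate adapted from Tao and Vu [19].

Section II defines the ensembles and states the results. Section III proves the inequality for one basis state. Section IV turns it into bounds on small and large components, and Section V deduces the theorems. Section VI concludes. Three technical steps are in the appendices.

## II. BROWNIAN ENSEMBLES AND MAIN RESULTS

Fix $t>0$ and initial levels $a_1,\dots,a_N$.

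**Case $\nu=1$.** Let $A=A_0+\sqrt t\,V$ be an $N_a\times N$ matrix with $N_a\ge N$. Here $(A_0)_{nn}=a_n\ge0$, and the other entries of $A_0$ vanish. The matrix $L=A^\dagger A$ has eigenvalues $e_1\le\dots\le e_N$. We call $x_k=\sqrt{e_k}$ the *levels*.

**Case $\nu=0$.** Let $H=\mathrm{diag}(a_n)+\sqrt t\,V$, with $a_n$ real and $V$ Hermitian. The levels $x_k=e_k$ are its ordered eigenvalues.

The entries of $V$ are real or complex. They are independent, up to the symmetry when $\nu=0$, and
$$\langle V_{mn}\rangle=0,\qquad \langle|V_{mn}|^2\rangle\ge1,\qquad\langle|V_{mn}|^4\rangle\le\kappa .\tag{1}$$
We say that $V$ has *equal variances* if $\langle|V_{mn}|^2\rangle=1$ for $m\ne n$.

For standard Gaussian $V$, every initial matrix can be rotated into diagonal form. We therefore cover the Wishart and Gaussian ensembles of [4], in the eigenbasis of the initial state; the scalar prefactor used there does not affect eigenfunctions. A random initial state independent of $V$ is covered by conditioning.

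Let $U_1,\dots,U_N$ be orthonormal eigenfunctions of $L$ or $H$, chosen measurably in case of degeneracy. Put
$$p_{nk}=|U_{nk}|^2,\qquad I_q(k)=\sum_np_{nk}^q,\qquad \xi_q(k)=I_q(k)^{1/(1-q)},$$
with $\xi_1$ the exponential of the Shannon entropy. The length $\xi_q$ is non-increasing in $q$, and $D_q(k)=\ln\xi_q(k)/\ln N$.

From the eigenvalues alone we define
$$\ell_k=\max\big\{m\in\mathbb N:\ \#\{l:|x_l-x_k|\le\sqrt{tm}\}\ge m\big\},\qquad \Lambda_k=\frac{t\,(e_k+e_{k+1})^\nu}{(e_{k+1}-e_k)^2},\tag{2}$$
with $\Lambda_N=0$. The first definition is the self-consistent golden rule, with $\sqrt{t\ell_k}$ as the Thouless energy. The second is the parameter of [4], evaluated with the actual spacing.

All probabilities refer to $V$ and to an independent, uniformly chosen index $k$. The exponent $c>0$ depends only on the orders $q$ involved. Constants $C$, including those implicit in $\asymp$, are at most $C_q\kappa^{C_q}$. **No constant depends on $N$, $N_a$, $t$ or the $a_n$.**

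**Theorem 1.** *Assume (1) and let $1/2<q<\infty$. For every $K\ge1$, each of the following holds with probability at least $1-CK^{-c}$.*

*(a) $K^{-1}\le\xi_q(k)/\ell_k\le K$.*

*(b) $\max_np_{nk}\le K\ln(2\ell_k)/\ell_k$.*

*(c) If the entries of $V$ are Gaussian, $K^{-1}\le(1+\Lambda_k)/\ell_k\le K$.*

Taking $K=N^{\delta/2}$ in (a) gives, for $q,q'>1/2$ and $\delta>0$,
$$\big\langle\#\{k:\ |D_q(k)-D_{q'}(k)|>\delta\}\big\rangle\le C\,N^{1-c\delta}.\tag{3}$$
A positive fraction of the eigenfunctions can therefore be multifractal at these orders only if $\kappa$ grows as a power of $N$.

Exceptional eigenfunctions do exist. The outlier of a moderately supercritical rank-one initial state has finite weight on one basis state and spreads the rest over all the others [20].

The next result computes the length from the initial condition. Put
$$\tilde a_n=a_n\quad(\nu=0),\qquad \tilde a_n=\sqrt{a_n^2+(N_a-N)t}\quad(\nu=1).$$
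Let $\ell_n^0(t)$ be given by the first formula in (2), with the $\tilde a$'s in place of the levels.

**Theorem 2.** *Assume (1) and equal variances. Given $V$ and $k$, choose a basis state $n$ with probability $p_{nk}$. Then $n$ is uniformly distributed, and for every $K\ge1$*
$$K^{-1}\le\ell_k/\ell_n^0(t)\le K$$
*with probability at least $1-CK^{-c}$.*

Finally, call $\tau:(0,\infty)\to\mathbb R$ the *typical spectrum* of a sequence of ensembles with $N\to\infty$ if $-\ln I_q(k)/\ln N\to\tau(q)$ in probability for every $q>0$.

**Theorem 3.** *For either value of $\nu$, a function $\tau$ is the typical spectrum of some sequence satisfying (1) with $\kappa=N^{o(1)}$ if and only if it is concave, $\tau(0+)\ge-1$, and*
$$\tau(q)=D\,(q-1)\qquad\text{for all }q\ge1/2,$$
*for some $D\in[0,1]$. Every such $\tau$ is attained with standard Gaussian noise, real or complex.*

## III. FIRST AND SECOND MOMENTS OF THE SELF-ENERGY

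By scaling, we take $t=1$ in the proofs. Set $\theta=1/(40\sqrt\kappa)$. Let $R$ be the least power of two exceeding $C_0\sqrt\kappa$, where $C_0$ is a sufficiently large absolute constant. For $z=x+iy$, with $x\ge0$ when $\nu=1$, define
$$\phi(z)=\sum_k\frac1{|x_k-z|^2},\qquad M_n(z)=\sum_kp_{nk}\,\frac{y^2}{|x_k-z|^2}.$$

The *$n$-th minor* is obtained by deleting row $n$ and column $n$ of $A$ or $H$. We write $\mu_1,\dots,\mu_{N-1}$ for its levels, $\phi_n$ for its function $\phi$, and $\langle\cdot\rangle_n$ for the average conditional on it.

By interlacing, the counting functions of the $x_k$ and the $\mu_j$ differ by at most 2. Hence, for $f$ vanishing at infinity and for $y\ge R$,
$$\Big|\sum_kf(x_k)-\sum_jf(\mu_j)\Big|\le2\int|f'|,\qquad|\phi(z)-\phi_n(z)|\le\frac4{y^2}\le\frac\theta{24}.\tag{4}$$

**Lemma 1.** *Let $z_0=x+i\eta$ with $\eta\ge R$, and suppose $\phi_n(z_0)\le2\theta$. There is a number $r\ge\eta$, determined by the $n$-th minor, such that*
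$$\langle M_n(z_0)\rangle_n\le5\,\eta^2/r^2,\tag{5}$$
$$\Big(\frac\eta r\Big)^{2q}\le C\,\Big\langle\sum_kp_{nk}\Big(\frac\eta{|x_k-z_0|}\Big)^{2q}\Big\rangle_n\qquad(0<q\le1).\tag{6}$$
*For equal variances there is also a complex number $w$, determined by $z_0$ and the levels $x_k$ and independent of $n$, such that*
$$r\asymp|\tilde a_n-w|.\tag{7}$$

*Proof.* Let $z=x+iy$ range over the ray $y\ge\eta$, on which $\phi_n\le2\theta$. Let $\mathbf g$ be column $n$ of $V$ without its $n$-th entry.

**Case $\nu=0$.** Put $f(\mu)=1/(\mu-z)$, and let $g_j$ be the components of $\mathbf g$ in an eigenbasis of the minor. Schur's formula gives $G:=\sum_kp_{nk}f(x_k)=T^{-1}$, where $T$ is the $1\times1$ matrix
$$T=a_n+V_{nn}-z-\sum_j|g_j|^2f(\mu_j).$$

**Case $\nu=1$.** Put
$$f(\mu)=\frac z{\mu^2-z^2}=\frac12\Big(\frac1{\mu-z}+\frac1{-\mu-z}\Big),\qquad \hat f(\mu)=\frac\mu{\mu^2-z^2}.$$
Let $g_j$ be the components of $\mathbf g$ along the $N-1$ left singular vectors of the minor. Let $\Pi$ project onto their orthogonal complement, which has dimension $N_a-N$, and set $b=\|\Pi\mathbf g\|$. Let $h_j$ be the components, along the right singular vectors, of the adjoint of row $n$ without its $n$-th entry.

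Apply Schur's formula to $\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}$, retaining three directions: column $n$, row $n$, and $\Pi\mathbf g$. This gives $G:=\sum_kp_{nk}f(x_k)=(T^{-1})_{11}$, with
$$T=\begin{pmatrix}-z-\sum|g_j|^2f(\mu_j)&A_{nn}^*-\sum g_j^*h_j\hat f(\mu_j)&b\\[2pt] A_{nn}-\sum h_j^*g_j\hat f(\mu_j)&-z-\sum|h_j|^2f(\mu_j)&0\\[2pt] b&0&-z\end{pmatrix}.$$
The formula also holds when $b=0$, since the third direction then decouples.

In both cases $\mathrm{Im}\,T\le-y$, and hence $\|T^{-1}\|\le1/y$. For $\nu=1$ we have $|\mu+z|\ge\max(\mu,|z|,|\mu-z|)$. Consequently
$$\tfrac12M_n(z)\le y\,\mathrm{Im}\,G\le M_n(z),$$
$$|f|,\,|\hat f|\le\frac1{|\mu-z|},\qquad |\partial_zf|\le\frac1{|\mu-z|^2},\qquad 0\le\mathrm{Im}f\le\frac y{|\mu-z|^2}.$$
For $\nu=1$ we also have $|f/z|\le|\mu-z|^{-2}$.

*The first moment.* The matrix $\bar T=\langle T\rangle_n$ is
$$\bar T=a_n-\omega_1\quad(\nu=0),\qquad\bar T=\begin{pmatrix}-\omega_1&a_n&\bar b\\a_n&-\omega_2&0\\\bar b&0&-z\end{pmatrix}\quad(\nu=1).\tag{8}$$
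Here $\bar b=\langle b\rangle_n$, and each $\omega$ has the form $z+\sum_js_jf(\mu_j)$ with $1\le s_j\le\sqrt\kappa$. The choice of $\theta$ gives
$$y\le\mathrm{Im}\,\omega\le2y,\qquad|\omega'|\le2,\qquad\text{and, if }\nu=1,\quad|\omega/z-1|\le1/10.\tag{9}$$

*The second moment.* By (1), a quadratic form $\mathbf g^\dagger B\mathbf g$ has variance at most $3\kappa\,\mathrm{Tr}B^\dagger B$. The same bound holds for a bilinear form in the row and the column. Each sum in $T$ therefore has variance at most $3\kappa\phi_n$.

If $N_a>N$, then $\langle b^2\rangle_n\ge N_a-N$, and so
$$\big\langle(b-\langle b^2\rangle_n^{1/2})^2\big\rangle_n\le\frac{\mathrm{Var}_n(b^2)}{\langle b^2\rangle_n}\le3\kappa.\tag{10}$$
Thus $\delta T=T-\bar T$ satisfies $\langle\|\delta T\|^2\rangle_n=O(\kappa)$, which is at most $R^2/2$.

*The mean weight.* Let $v$ be the first column of $\bar T^{-1}$, and put $\rho(z)=1/\|v\|$. Then $\rho(z)\ge y$. As $\bar T$ is symmetric and $\delta T$ has mean zero, the second-order resolvent identity gives
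$$\langle G\rangle_n=v_1+v^{\mathsf T}\langle\delta T\,T^{-1}\delta T\rangle_n\,v .$$
The last term is at most $y\|v\|^2/2$ in modulus. Moreover $\mathrm{Im}\,v_1=-v^\dagger(\mathrm{Im}\,\bar T)v$ lies between $y\|v\|^2$ and $2y\|v\|^2$. It follows that
$$\frac{y^2}{2\rho(z)^2}\le\langle M_n(z)\rangle_n\le\frac{5y^2}{\rho(z)^2}.\tag{11}$$
Setting $r=\rho(z_0)$ proves (5).

*Proof of (6).* We claim that $\rho(x+ir)\le Cr$. For $\nu=0$ this follows from $\rho=|a_n-\omega_1|$ and (9).

For $\nu=1$, put $\alpha^2=a_n^2+\bar b^2$. Inverting (8) gives
$$v=-\frac1F\Big(1,\frac{a_n}{\omega_2},\frac{\bar b}z\Big)^{\mathsf T},\qquad F=\omega_1-\frac{a_n^2}{\omega_2}-\frac{\bar b^2}z,\qquad\rho\asymp\frac{|zF|}{|z|+\alpha}\le C(|z|+\alpha).\tag{12}$$
If $\alpha\le2|z_0|$, then $\rho\asymp|F|$ and $|F'|\le C$ along the ray, which proves the claim. If $\alpha>2|z_0|$, then (9) gives $|z_0F(z_0)|\ge\alpha^2/2$. Hence $r\ge\alpha/C$, and the claim follows from the last bound in (12).

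By the claim and (11), $\langle M_n(x+ir)\rangle_n\ge1/C$. Multiply this by $(\eta/r)^{2q}$ and use, with $d=x_k-x$,
$$\Big(\frac\eta r\Big)^{2q}\frac{r^2}{d^2+r^2}\le\Big(\frac{\eta^2}{d^2+r^2}\Big)^q\le\Big(\frac{\eta^2}{d^2+\eta^2}\Big)^q .$$
This proves (6).

*Proof of (7).* Take $z=z_0$ and $\omega=z+\sum_kf(x_k)$. Let $T_0$ be the matrix (8) with $\omega$ in place of $\omega_1,\omega_2$ and $\sqrt{N_a-N}$ in place of $\bar b$. Since $\phi(z_0)\le4\theta$, this $\omega$ also satisfies (9).

For equal variances all $s_j=1$. Equations (4) and (10) then give $\|T_0-\bar T\|=O(\sqrt\kappa)\le\eta/2$. As $\|T_0^{-1}\|\le1/\eta$, the first columns of $T_0^{-1}$ and $\bar T^{-1}$ have comparable norms. For $\nu=0$, this is (7) with $w=\omega$.

For $\nu=1$, define $w$ by
$$w^2=\omega^2-(N_a-N)(\omega/z-1),\qquad\mathrm{Re}\,w\ge0 .$$
Formula (12) for $T_0$ reads $r\asymp|w^2-\tilde a_n^2|/(|z|+\tilde a_n)$. Since $|w^2-\omega^2|\le\tilde a_n^2/10$, we have $|w+\tilde a_n|\asymp|w|+\tilde a_n\asymp|z|+\tilde a_n$. This proves (7). ∎

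## IV. DISTRIBUTION OF EIGENFUNCTION COMPONENTS

### A. Spectral windows

A *window* is an interval $W=[j\eta,(j+1)\eta)$, with $\eta\in\{R,2R,4R,\dots\}$ and $j$ an integer ($j\ge0$ if $\nu=1$). Put $z_W=j\eta+i\eta$. In sums over windows, $\eta$ always denotes the length of $W$.

For $s=0,1,2$, call $W$ *$s$-active* if
$$\phi(z_W)\le2^s\theta,\qquad\text{and either }\ \eta=R\ \text{ or }\ \phi(z_W)\ge2^{-s}\theta/6 .$$

Let $W_k$ be the shortest window that contains $x_k$ and has $\phi(z_W)\le\theta$. Let $\eta_k$ be its length. Passing from a window to its parent divides $\phi$ by at most $(1+\sqrt2)^2<6$, so $W_k$ is 0-active. It contains at most $2\theta\eta_k^2\le\eta_k^2$ levels.

Call $k$ *$K$-regular* if
$$x_{k+m}-x_k\le Km/\eta_k\qquad\text{for all }1\le m\le\eta_k^2/K,$$
where $x_l=\infty$ for $l>N$.

The following deterministic lemma replaces any regularity assumption on the spectrum. It is proved in Appendix A.

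**Lemma 2.** *For any $N$ levels and any $q>1/2$,*
$$\sum_{W\ 2\text{-active},\ \eta>R}\eta^2\le CN,\tag{13}$$
$$\sum_{W\ 2\text{-active}}\ \sum_k\Big(\frac\eta{|x_k-z_W|}\Big)^{2q}\le CN.\tag{14}$$
*For $K>R^2$, all but $CN/K$ indices are $K$-regular, and each $K$-regular index satisfies*
$$\eta_k^2/K^2\le\ell_k\le\eta_k^2.\tag{15}$$

### B. Small components

Let $\mathbf 1_{nW}$ be the indicator that $W$ is 1-active for the $n$-th minor. By (4),
$$\mathbf 1\{W\text{ is 0-active}\}\le\mathbf 1_{nW}\le\mathbf 1\{W\text{ is 2-active}\}.$$
When $\mathbf 1_{nW}=1$, let $r_{nW}$ be the number given by Lemma 1 at $z_0=z_W$.

Multiply (6) by $\mathbf 1_{nW}$, average, and sum over $n$ and $W$. Because $\sum_np_{nk}=1$, the eigenfunctions disappear from the right side. Equation (14) then gives the central estimate
$$\Big\langle\sum_W\sum_n\mathbf 1_{nW}\Big(\frac\eta{r_{nW}}\Big)^{2q}\Big\rangle\le CN\qquad(1/2<q\le1).\tag{16}$$

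Let $P_n(W)=\sum_{k:\,W_k=W}p_{nk}$. This weight is at most $2\cdot\mathbf 1_{nW}M_n(z_W)$, so (5) gives
$$\langle P_n(W)\rangle_n\le10\cdot\mathbf 1_{nW}\,\eta^2/r_{nW}^2.\tag{17}$$
At most $\eta^2$ indices have $W_k=W$. For $q\le1$, Hölder's inequality therefore gives $\sum_{k:\,W_k=W}p_{nk}^q\le\eta^{2(1-q)}P_n(W)^q$. Jensen's inequality, (17) and (16) now yield
$$\Big\langle\frac1N\sum_k\eta_k^{2(q-1)}I_q(k)\Big\rangle\le C\qquad(1/2<q\le1).\tag{18}$$

### C. Large components

Fix $n$. For $\nu=0$, put $\chi_{nj}=|g_j|^2$, with the $\mu_j$ in increasing order.

For $\nu=1$, delete only column $n$ of $A$. Let $(\mu'_j,\psi_j,\varphi_j)$ be the increasing singular values and the left and right singular vectors of the remaining matrix. Put $\chi_{nj}=|\psi_j^\dagger\mathbf a|^2$, where $\mathbf a$ is the deleted column.

In both cases, for $k+m\le N$,
$$p_{nk}\sum_{j=k}^{k+m-1}\chi_{nj}\le4\,(x_{k+m}-x_k)^2.\tag{19}$$
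To see this for $\nu=1$, let $U'$ be $U_k$ without its $n$-th entry. The eigenvalue equation gives
$$\mu_j'\,(\psi_j^\dagger\mathbf a)\,U_{nk}=(x_k^2-\mu_j'^2)\,\varphi_j^\dagger U'.$$
For the indices in (19), interlacing gives $x_k\le\mu_j'\le x_{k+m}$. Hence
$$\chi_{nj}\,p_{nk}\le4(x_{k+m}-x_k)^2\,|\varphi_j^\dagger U'|^2.$$
If $\mu'_j=0$, then $AU_k=0$ and the left side vanishes, so the bound still holds. Summing over $j$ proves (19). For $\nu=0$ one argues in the same way from $g_jU_{nk}=(x_k-\mu_j)\varphi_j^\dagger U'$, with $\varphi_j$ the eigenvectors of the minor.

The sum in (19) is the squared norm of a rank-$m$ projection of the deleted column. That column is independent of the remaining matrix. Appendix B shows that, conditionally on the remaining matrix,
$$\mathrm{Prob}\Big(\sum_{j=k}^{k+m-1}\chi_{nj}\le\varepsilon m\Big)\le5e^{-\varepsilon m},\tag{20}$$
where $\varepsilon\le1$ is an absolute constant divided by $\kappa$.

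A union bound over all $n$ would cost a factor $N$. The next lemma avoids this loss.

**Lemma 3.** *Let $\lambda>0$. Suppose that each event $B_{nk}$ has probability at most $\pi$, conditionally on the remaining matrix just described. Then*
$$\Big\langle\frac1N\sum_k\eta_k^{-2}\,\#\{n:\ p_{nk}\ge\lambda\eta_k^{-2}\text{ and }B_{nk}\text{ occurs}\}\Big\rangle\le C\lambda^{-3/4}\pi^{1/4}.\tag{21}$$

*Proof.* Fix $n$ and $W$. Let $J$ count the indices $k$ with $W_k=W$ that satisfy both conditions. Clearly $J\le\eta^2P_n(W)/\lambda$.

Next, let $k_0$ be the number of levels of the $n$-th minor to the left of $W$. By interlacing, every counted index lies in $(k_0-2,\ k_0+2+\eta^2]$. Thus $\langle J\rangle_n\le2\eta^2\pi$. Combining the two bounds with (17),
$$\eta^{-2}\langle J\rangle_n\le C\,\mathbf 1_{nW}\min\Big(\frac{\eta^2}{\lambda r_{nW}^2},\ \pi\Big)\le C\lambda^{-3/4}\pi^{1/4}\,\mathbf 1_{nW}\Big(\frac\eta{r_{nW}}\Big)^{3/2}.$$
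Sum over $n$ and $W$, and apply (16) with $q=3/4$. ∎

## V. FLUCTUATION MEASURES OF EIGENFUNCTIONS

We may assume $K>R^2$, since smaller values are absorbed into $C$. It also suffices to prove each comparison with a factor $CK^{C_q}$ in place of $K$, and then to rename $K$.

### 1. Local intensity and inverse participation ratios

We prove Theorem 1(a) and (b). Put $\lambda_m=5K^2m/\varepsilon$.

Suppose that $k$ is $K$-regular and $p_{nk}\ge\lambda_m\eta_k^{-2}$. Since $p_{nk}\le1$, we have $m\le\eta_k^2/K$. Regularity and (19) then force the event in (20).

Apply Lemma 3 to this event, multiply by $e^{\varepsilon m/8}$, and sum over $m$. By Markov's inequality and Lemma 2, with probability at least $1-C/K$ the index $k$ is $K$-regular and
$$\#\{n:\ p_{nk}\ge\lambda_m\eta_k^{-2}\}\le K\eta_k^2\,e^{-\varepsilon m/8}\qquad\text{for all }m\ge1.\tag{22}$$
The right side is less than 1 once $m>8\varepsilon^{-1}\ln(K\eta_k^2)$. Together with (15), this proves (b).

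For $q_1>1$, split the components at the thresholds $\lambda_m\eta_k^{-2}$. Equation (22) gives
$$I_{q_1}(k)\le\Big(\frac{\lambda_1}{\eta_k^2}\Big)^{q_1-1}+\sum_{m\ge1}\Big(\frac{\lambda_{m+1}}{\eta_k^2}\Big)^{q_1}K\eta_k^2e^{-\varepsilon m/8}\le CK^{2q_1+1}\eta_k^{2(1-q_1)}.\tag{23}$$
For $1/2<q_0<1$, equation (18) gives $I_{q_0}(k)\le K\eta_k^{2(1-q_0)}$ with probability at least $1-C/K$.

Choose $q_0\le q\le q_1$. Since $\xi_{q_1}\le\xi_q\le\xi_{q_0}$, these two bounds and (15) prove (a). ∎

### 2. The transition parameter

We prove Theorem 1(c). In both cases $\Lambda_k$ is within a factor 2 of $(x_{k+1}-x_k)^{-2}$.

If $k$ is $K$-regular, then either $\eta_k^2<K$ or $x_{k+1}-x_k\le K/\eta_k$. Hence $1+\Lambda_k\ge\eta_k^2/(2K^2)$, which gives the lower bound.

For the upper bound, consider the event
$$\mathcal E=\{(x_{k+1}-x_k)^{-2}\ge K\eta_k^2\}.$$
Put $\lambda=K^{-1/10}$ and $S=\{n:p_{nk}\ge\lambda\eta_k^{-2}\}$. The weight of $U_k$ outside $S$ is at most $\lambda^{1/4}\eta_k^{-1/2}I_{3/4}(k)$. By (18), this is less than $1/2$ except with probability $CK^{-c}$.

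On $\mathcal E$, equation (19) with $m=1$ gives $\chi_{nk}\le4/(K\lambda)$ for every $n\in S$. For Gaussian entries, this inequality has conditional probability at most $C(K\lambda)^{-1/2}$. Lemma 3 therefore bounds the mean of $\mathbf 1_{\mathcal E}|S|\eta_k^{-2}$ by $CK^{-3/80}$.

By (23), used with a small power of $K$, we have $I_2(k)\le K^{1/80}\eta_k^{-2}$ except with probability $CK^{-c}$. The weight on $S$ is at most $(|S|\,I_2)^{1/2}$. On $\mathcal E$ it is thus also less than $1/2$, except with probability $CK^{-c}$.

The two weights add up to 1, so $\mathrm{Prob}(\mathcal E)\le CK^{-c}$. Equation (15) completes the proof. ∎

### 3. Dependence on the initial condition

We prove Theorem 2. The state $n$ is uniform because $\sum_kp_{nk}=1$. By (15), it suffices to compare $\ell_n^0$ with $\eta_k^2$.

*The event $\ell_n^0<\eta_k^2/K$.* Only windows with $\eta^2>K>R^2$ contribute. Let $w_W$ be the number in (7) for $z_0=z_W$. By (17), (7) and $r_{nW}\ge\eta$, the probability is at most
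$$\frac CN\Big\langle\sum_{W\ 2\text{-active},\ \eta^2>K}\ \ \sum_{n:\ \ell_n^0<\eta^2/K}\frac{\eta^2}{\eta^2+(\tilde a_n-\mathrm{Re}\,w_W)^2}\Big\rangle .$$
Put $m=\lceil\eta^2/K\rceil$. By the definition of $\ell_n^0$, an interval of length $\sqrt m$ contains fewer than $m$ of the points $\tilde a_n$ in the inner sum. That sum is therefore at most $C\eta\sqrt m\le C\eta^2K^{-1/2}$. By (13), the probability is at most $CK^{-1/2}$.

*The event $\ell_n^0>K\eta_k^2$.* Write $W=W_k$. By (17) and (16) with $q=3/4$, the probability that $r_{nW}>\sqrt K\,\eta$ is at most $CK^{-1/4}$.

Suppose instead that $r_{nW}\le\sqrt K\,\eta$ and $m:=\ell_n^0>K\eta^2$. At least $m$ states $n'$ satisfy $|\tilde a_{n'}-\tilde a_n|\le\sqrt m$. Since $W$ is 0-active, (7) applies to all of them and gives $r_{n'W}\le C\sqrt m$. Therefore
$$\sum_{n'}\mathbf 1_{n'W}(\eta/r_{n'W})^{3/2}\ge m^{1/4}\eta^{3/2}/C\ge K^{1/4}\eta^2/C .$$
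At most $\eta^2$ indices $k$ belong to this window. By (16), the mean number of indices in all such windows is at most $CK^{-1/4}N$. ∎

Theorems 1 and 2 have three immediate consequences for equal variances and $q>1/2$.

**Stationarity limit.** If all the $a_n$ coincide, then $\ell_n^0=N$. Hence $I_q\asymp N^{1-q}$ for typical eigenfunctions, as expected in a stationary ensemble.

**Fractal initial spectra.** Let $0<d\le1$. Suppose that, for most $n$, the number of $\tilde a$'s within distance $r$ of $\tilde a_n$ is comparable to $\min(N,1+Nr^d)$. For $t=N^{-\gamma}$ with $1\le\gamma\le2/d$, the typical dimension is
$$D=\frac{2-\gamma d}{2-d}.$$
This is the prediction of [14]. At $d=1$ it is the value $2-\gamma$ of [7].

**No typical relocalization.** The distances between the $\tilde a_n$ do not increase with $t$, so $\ell_n^0(t)$ is non-decreasing in $t$. Hence, for any $t'>t$ and any $u>0$,
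$$\mathrm{Prob}_{t'}(\xi_q<u/K)\le\mathrm{Prob}_t(\xi_q<u)+CK^{-c}.$$

### 4. The multifractal spectrum

We prove Theorem 3. A typical spectrum is concave by Hölder's inequality. It satisfies $\tau(0+)\ge-1$ because $I_q\le N^{1-q}$ for $q<1$. By (3), it equals $D(q-1)$ for $q>1/2$, where $0\le D\le1$. By continuity, the same holds at $q=1/2$.

Appendix C constructs an initial condition for each function with these properties. ∎

## VI. CONCLUSION

For every initial spectrum, and for noise satisfying (1), a typical eigenfunction of a Wishart or Gaussian Brownian ensemble has one length at all orders $q>1/2$. For Gaussian noise this length is comparable to $1+\Lambda$. The single-parameter description proposed in [4], including its factor $e^\nu$, thus holds up to constants for these moments, without any closure approximation.

The same result shows that no choice of initial levels, however correlated or singular, gives typical eigenfunctions a curved spectrum $\tau(q)$ above $q=1/2$. Below that threshold, every shape allowed by concavity and normalization occurs.

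These statements concern individual eigenfunctions in the initial eigenbasis. An average of $I_q$ over eigenfunctions of different lengths, or one dominated by exceptional eigenfunctions, may still scale nonlinearly. We have not treated Jacobi ensembles or noise with infinite fourth moment.

## Appendix A: Proof of Lemma 2

Write $\mathcal N(I)$ for the number of levels in an interval $I$.

*Proof of (13).* With $x=\mathrm{Re}\,z_W$,
$$\phi(z_W)\le4\sum_{j\ge0}(2^j\eta)^{-2}\,\mathcal N([x-2^j\eta,\ x+2^j\eta]).$$
Suppose $\phi(z_W)\ge\theta/24$. Then, for some $j$, the dyadic interval of length $2^j\eta$ containing $W$, or one of its two neighbours, satisfies
$$\mathcal N(I)\ge2^{-j/2}|I|^2/C .$$
Call such an interval $j$-heavy.

The maximal $j$-heavy intervals are disjoint. The squared lengths of all dyadic subintervals of $I$ add up to $2|I|^2$. Hence the sum of $|I|^2$ over all $j$-heavy intervals is at most $C2^{j/2}N$.

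Each $j$-heavy interval accounts for at most $3\cdot2^j$ windows, each of length $2^{-j}|I|$. The sum in (13) is therefore at most $C\sum_j2^{-j/2}N\le CN$.

*Proof of (14).* We divide the pairs $(k,W)$ into three classes.

1. Suppose $\eta=R$. For each $k$, the sum over these windows is at most $C$, since $2q>1$.

2. Suppose $R^2<\eta^2\le\ell_k$. Then
$$\tfrac14\ge\phi(z_W)\ge\frac{\ell_k}{(\sqrt{\ell_k}+|x_k-z_W|)^2},$$
so $|x_k-z_W|\ge\sqrt{\ell_k}$. The windows of length $\eta$ thus contribute at most $C(\eta/\sqrt{\ell_k})^{2q-1}$. Summing over dyadic $\eta\le\sqrt{\ell_k}$ gives at most $C$ for each $k$.

3. Suppose $\eta>R$ and $\eta^2>\ell_k$. An interval of length $\eta$ containing such a level holds fewer than $\eta^2$ levels. For each $W$, the sum over these $k$ is therefore at most $C\eta^2$. Now apply (13).

*The irregular indices.* Fix $W$, and consider the irregular $k$ with $W_k=W$. They exist only if $\eta^2\ge K>R^2$.

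Take the smallest such $k$, together with an $m$ that violates regularity, and mark the block $k,\dots,k+m-1$. Repeat with the smallest unmarked one. For every block but the last, $[x_k,x_{k+m}]$ lies in $W$ and has length greater than $Km/\eta$. These intervals have disjoint interiors, so their blocks contain at most $\eta^2/K$ indices in total. The last block also contains at most $\eta^2/K$. Summing over $W$ with (13) gives $CN/K$.

*Proof of (15).* We have $\theta\ge\ell_k/(\sqrt{\ell_k}+\sqrt2\,\eta_k)^2$, which forces $\ell_k\le\eta_k^2$. If $k$ is $K$-regular, take $m=\lfloor\eta_k^2/K^2\rfloor$. Then $x_{k+m}-x_k\le\sqrt m$, so $\ell_k\ge m+1$. ∎

## Appendix B: Proof of equation (20)

Let $Q$ be an orthogonal projection of rank $m$. Let $\mathbf a$ have independent entries whose centred versions satisfy (1). Call the index $j$ large if $|\mathbf a_j-\langle \mathbf a_j\rangle|>10\sqrt\kappa$.

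By (1), each index is large with probability at most $1/4$. Conditioned on not being large, its entry has variance at least $1/2$.

Since $\sum_jQ_{jj}=m$ and $\sum_jQ_{jj}^2\le m$, Hoeffding's inequality gives
$$\sum_{j\text{ large}}Q_{jj}\le m/2$$
except with probability $e^{-m/8}$. Condition on such a set of large indices and on their entries. Then $\langle\|Q\mathbf a\|^2\rangle\ge m/4$.

The norm $\|Q\mathbf a\|$ is a convex 1-Lipschitz function of the other entries. These are independent and lie in discs of radius $10\sqrt\kappa$. By Talagrand's inequality [21] (see [19] for complex entries), the norm deviates from its median by $u$ or more with probability at most $4e^{-u^2/(C_1\kappa)}$, where $C_1$ is absolute.

The median is therefore at least $\sqrt m/2-O(\sqrt\kappa)$. This proves (20) when $m$ exceeds a large absolute multiple of $\kappa$. For smaller $m$, the right side of (20) exceeds 1 once $\varepsilon\kappa$ is small enough. ∎

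## Appendix C: Construction for Theorem 3

*The initial condition.* Put $\sigma(q)=D(q-1)-\tau(q)$. This function is convex and vanishes for $q\ge1/2$. It is therefore non-negative and non-increasing, and $\sigma(0+)\le1-D$.

Take $t=1$, $N=2^s$, $J=\lfloor(1-D)s\rfloor$ and $m=2^{s-J}=N^{D+o(1)}$. Define
$$X(g)=\max_{1/s\le q\le1/2}\frac{g-\sigma(q)}{2q},\qquad d_j=s^5\sqrt m\,(1+1/s)^j\,N^{X(j/s)}\quad(1\le j\le J).$$
We have $X(g)\ge g$, and all slopes of $X$ are at least 1. Hence
$$d_j\ge s^52^j\sqrt m,\qquad d_{j+1}\ge2(1+1/s)\,d_j .$$

Let $B$ be diagonal, with the values $\sum_jc_jd_j$, $c_j\in\{0,1\}$, each repeated on a *cluster* of $m$ states. If the highest digit at which two values differ is $j$, their distance lies between $d_j/s$ and $2d_j$.

For $\nu=0$, take $a_n=B_{nn}$. For $\nu=1$, take $a_n=a+B_{nn}$ with $a$ large. Then
$$\frac{L-a^2}{2a}=B+\tfrac12(V_1+V_1^\dagger)+E,$$
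where $V_1$ is the top square block of $V$. For large enough $a$, we have $\|E\|\le1$ with probability tending to 1.

In both cases we thus study the eigenfunctions of $B+Z+E$, where $Z$ is a GOE or GUE matrix with entries of variance of order one.

The separations above give $\ell_n^0=m$ for all $n$ (for $\nu=1$, take also $a^2\ge N_a$). By Theorems 1 and 2, $\xi_q=N^{D+o(1)}$ in probability for $q>1/2$. It remains to treat $q\le1/2$.

*Two Gaussian bounds.* Call a set of states a block if it is obtained by fixing some of the highest digits. There are fewer than $2N$ blocks. With probability tending to 1,
$$\|Z_{SS'}\|\le C\sqrt{|S|+|S'|+s}\qquad\text{for all blocks }S,S'.\tag{24}$$
This follows from the standard tail bound for Gaussian matrix norms [22] and a union bound.

Also, with probability tending to 1,
$$\|Z_{SS'}u\|_1\ge|S|\,\|u\|/C\qquad\text{for all }u,\tag{25}$$
whenever $S'$ is a cluster disjoint from the block $S$ and $|S|\ge s^2m$. Indeed, for fixed $u$ this fails with probability at most $e^{-|S|/C}$. A net of $e^{Cm}$ unit vectors, together with (24), extends it to all $u$.

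*Upper bound.* Let $u$ be a unit eigenvector with eigenvalue $e$, and let $S_0$ be a cluster nearest to $e$. Let $S_j$ consist of the states whose highest digit differing from those of $S_0$ is $j$. Then $|S_j|=2^{j-1}m$, and $|e-B_{nn}|\ge d_j/(2s)$ on $S_j$.

Write $u_j$ for the restriction of $u$ to $S_j$, and put
$$y_j=(e-B)u_j,\qquad\Sigma=\sum_{j\ge1}2^{j/2}\|u_j\| .$$
The eigenvalue equation and (24) give
$$\|y_j\|\le C\sqrt{s\,2^jm}\,(1+\Sigma)\qquad(j\ge0).$$
For $j\ge1$ this implies $2^{j/2}\|u_j\|\le Cs^{-7/2}(1+\Sigma)$. Summing over $j$ gives $\Sigma\le Cs^{-5/2}$.

It follows that $\|u_j\|^2\le Cs^3\,2^jm/d_j^2$. Hölder's inequality on each $S_j$ now gives
$$I_q\le m^{1-q}+Cs^3\sum_j2^jm\,d_j^{-2q}\le N^{D(1-q)+\sigma(q)+o(1)}.$$
Here we used $g-2qX(g)\le\sigma(q)$, which holds once $s\ge1/q$.

*Lower bound.* If $\sigma(q)=0$, the bound follows from $\xi_q\ge\xi_1=N^{D+o(1)}$.

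Otherwise, let $q'\mapsto g-2q'X_0$ be a supporting line of $\sigma$ at $q$. Then $0<g\le1-D$. Take $j=\lfloor gs\rfloor$, so that $X(j/s)\le X_0$ and $|S_j|\ge s^2m$ for large $s$.

Since $\Sigma$ is small, $\|u_0\|\ge1/2$. The bound on $y_0$ then places $e$ within $C\sqrt{sm}$ of the value of $B$ on $S_0$. Hence $|e-B_{nn}|\le3d_j$ on $S_j$. Moreover,
$$\|y_j-Z_{S_jS_0}u_0\|\le C\sqrt{s\,2^jm}\ \Sigma+1=o\big(|S_j|^{1/2}\big).$$
Equations (24) and (25) thus give $\|y_j\|^2\le C|S_j|$ and $\|y_j\|_1\ge|S_j|/C$. By the Cauchy–Schwarz inequality, at least $|S_j|/C$ entries of $y_j$ exceed $1/C$ in modulus. Therefore
$$I_q\ge2^jm\,d_j^{-2q}/C\ge N^{D(1-q)+\sigma(q)-o(1)} .$$

The two bounds give $I_q=N^{-\tau(q)+o(1)}$ in probability. ∎
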